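\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\Var}{\mathrm{Var}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Well-Posedness for Strategic Inference in Stackelberg Games:
Maximal Horizons and Exact Optimal Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the linear--quadratic Stackelberg game of Hu, Ralston, Yang and Zhou, a leader trades a tracking cost against Fisher information about a follower's hidden parameter. The leader's indefinite Riccati system was known to be solvable on short horizons. For their scalar model with nonzero control gains, we find the maximal horizon: it is the first zero of an elementary $2\times2$ determinant. Below it, we give the optimal control in closed form and prove optimality among all square-integrable adapted controls. At or beyond it, the value is $-\infty$. We also compute the largest inference intensity for which every horizon is allowed. In the same model, we show that minimizing the estimator's variance is well-posed for every horizon and intensity, solve this problem semi-explicitly, and determine when the Fisher design is asymptotically efficient for it. The horizon criterion extends to vector states and several parameters, provided that the follower's noise is nondegenerate and the leader's noise covers its control directions.
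\end{abstract}

\section{Introduction}
An agent that wants to learn about a system can choose inputs that make its observations informative, at some cost to its main task. A common way to express this trade-off is to subtract a multiple of the Fisher information from a control cost. For linear systems, both terms grow quadratically with the input, so the resulting problem may be unbounded. One therefore needs to know which horizons and weights lead to a meaningful problem.

In this paper, we answer this question for the game of Hu, Ralston, Yang and Zhou~\cite{HRYZ}. The game has three stages:
\begin{itemize}[leftmargin=4em]
\item[Step 1:] \textbf{Probing.} A leader steers a linear diffusion $X$ over $[0,T]$.
\item[Step 2:] \textbf{Tracking.} A follower sees the whole path and tracks $MX$, where $M\in\R$ is private.
\item[Step 3:] \textbf{Estimation.} The leader computes the maximum likelihood estimator (MLE) of $M$ from the follower's path.
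\end{itemize}
The leader either subtracts $\lambda$ times the Fisher information (FI) from its tracking cost, or adds $\lambda$ times the variance of the MLE.

For the FI objective, \cite[Proposition~3.3]{HRYZ} derives a feedback from an indefinite $3\times3$ Riccati system, optimal within a Markovian subclass of controls. The well-posedness result \cite[Theorem~3.4]{HRYZ} solves this system for $T$ below a bound of order at most $1/\lambda$, which its authors note is not maximal. Optimality beyond the subclass, and the variance objective, are studied there numerically.

\smallskip
\noindent\textbf{Related Literature.}
The closest work is~\cite{HRYZ}. Its framework has been adapted to symmetric games in~\cite{RYH}, again under sufficient short-horizon conditions, and to underwater navigation in~\cite{HY}. We know of no necessary and sufficient condition on the parameters of the original game.

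The link between Riccati equations, conjugate points and positivity of the second variation is classical; see~\cite{AFIJ} for Riccati theory and~\cite{SLY} for the stochastic equivalence with uniform convexity. Lemma~\ref{lem:LQ} is a version of this theory, and we do not claim it as new. In input design, the connection between maximal information, a top eigenvalue and a Riccati escape time goes back to Mehra~\cite{Mehra}. See~\cite{CaiLv} for a Laplace transform approach to that eigenvalue, and~\cite{HLR} for feedback design in diffusions. Our auxiliary path is a deterministic analogue of the filtering approach to quadratic Gaussian functionals in~\cite{KLB}.

Our treatment of the variance uses the logarithmic transformation~\cite{Fleming}, the Bou\'e--Dupuis formula~\cite{BD} and the F\"ollmer drift~\cite{Follmer,Lehec}. These ideas were recently used in~\cite{AAS} for a class of rewards that are finite linear combinations of signature terms. Our cost is instead the reciprocal of a quadratic functional. The distinction between observed and expected information in sequential design is studied in~\cite{Lane}.

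\smallskip
\noindent\textbf{Main Contributions.}
Our starting point is that the follower's Riccati equation cancels the time dependence in the leader's problem. What remains is a planar variational problem with constant coefficients. For the scalar model with nonzero control gains, this gives a necessary and sufficient condition for well-posedness, including the critical case (Theorem~\ref{thm:main}). The maximal horizon is infinite up to an explicit intensity and has order $\lambda^{-1/4}$ for large $\lambda$ (Theorem~\ref{thm:global}). The optimal control has a closed form with a single memory variable (Proposition~\ref{prop:closed}).

In the same model, we solve the variance problem for all $T$ and $\lambda$ (Theorem~\ref{thm:var}). We then compare the two designs as the excess tracking cost $b$ grows. The best possible variance has order $1/b$. The FI design attains it, with the sharp constant, unless one linear functional of the data vanishes; in that case its variance has order $1/\sqrt b$ (Theorem~\ref{thm:compare}). Theorem~\ref{thm:vector} extends the horizon criterion to vector states under nondegeneracy conditions on the noise.

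\smallskip
\noindent\textbf{Notations.}
Subscripts $L$ and $F$ refer to the leader and the follower. We write $X,W,\lambda$ for the quantities $X^L,W^L,\lambda_L$ of~\cite{HRYZ}. The inner product and norm of $L^2=L^2(0,T)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\mc H:=\{y\in H^1(0,T):y_0=0\}$. A quadratic form is \emph{positive} if it is strictly positive away from zero. Symmetric matrices are ordered as quadratic forms, and $e_1$ is the first basis vector.

\smallskip
Section~\ref{sec:follower} rewrites the information carried by the follower's response. Section~\ref{sec:leader} states the results for the leader, Section~\ref{sec:numerics} evaluates the thresholds in an example, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

\section{The Follower's Response and Its Information}\label{sec:follower}
Agent $j\in\{L,F\}$ has drift coefficient $A_j\in\R$, control gain $B_j$, noise level $\sigma_j>0$ and cost weights $Q_j,R_j>0$. The leader also has a terminal weight $Q_{L,T}>0$. We assume $B_LB_F\neq0$; otherwise either the leader cannot act or the follower reveals nothing. Define
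\begin{equation}\label{eq:const}
\begin{gathered}
N_j:=\frac{B_j^2}{R_j},\qquad \rho_j:=\sqrt{A_j^2+N_jQ_j},\qquad
r_L:=N_LQ_{L,T}-A_L,\qquad r_F:=-A_F,\\
\kappa:=\frac{N_F^2}{\sigma_F^2},\qquad \gamma:=2\kappa Q_F^2N_L,\qquad
\theta:=\frac{\sigma_L^2}{N_L}.
\end{gathered}
\end{equation}
Note that $\rho_j+r_j>0$.

We recall the following from \cite[Propositions~2.3 and~3.1, Theorem~2.4]{HRYZ}. The equation $\dot a=2N_Fa^2-2A_Fa-Q_F/2$, $a_T=0$, has a solution on $[0,T]$. Put $f:=A_F-2N_Fa$. Given the leader's path $x$, the follower's optimal state satisfies
\[
\ud X^F_t=\big(f(t)X_t^F-N_FMg(t,x)\big)\ud t+\sigma_F\ud W^F_t,\qquad
g(t,x):=-Q_F\int_t^Te^{\int_t^rf}x_r\ud r.
\]
With
\[
\I(x):=\kappa\|g(\cdot,x)\|^2,
\]
the FI is $\E[\I(X)]$ and the variance of the MLE is $\E[1/\I(X)]$.

Although $g$ is nonlocal and has time-dependent coefficients, $\I$ is dual to a local form with constant coefficients. For $y\in\mc H$, let
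\[
\mc E_j(y):=\int_0^T(\dot y_t^2+\rho_j^2y_t^2)\ud t+r_jy_T^2,\qquad j\in\{L,F\}.
\]

\begin{proposition}\label{prop:dual}
The form $\mc E_F$ is positive on $\mc H$. For all $x\in L^2$ and $\lambda\ge0$,
\begin{equation}\label{eq:dual}
-2N_L\lambda\,\I(x)=\min_{y\in\mc H}\big\{\mc E_F(y)-2\nu\langle x,y\rangle\big\},
\qquad\text{where}\quad \nu:=\sqrt{\gamma\lambda}.
\end{equation}
\end{proposition}
The proof is in Appendix~\ref{app:A}.

\section{The Leader's Thresholds and Optimal Controls}\label{sec:leader}
Section~\ref{sec:obj} recalls the leader's two objectives. Sections~\ref{sec:FI} and~\ref{sec:var} solve them, Section~\ref{sec:compare} compares the solutions, and Section~\ref{sec:vector} treats vector states.

\subsection{The Leader's Objectives}\label{sec:obj}
Fix a filtration that satisfies the usual conditions, is independent of $W^F$, and carries a Brownian motion $W$. Let $\mc U$ be the set of progressively measurable $u$ with $\E\|u\|^2<\infty$. It contains the controls generated by the path-dependent feedbacks of linear growth considered in~\cite{HRYZ}. For $x_0\in\R$ and a continuous target $F$, the state and the primary cost are
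\begin{gather*}
\ud X_t=(A_LX_t+B_Lu_t)\ud t+\sigma_L\ud W_t,\qquad X_0=x_0,\\
J_P(u):=\frac12\E\Big[\int_0^T\big(Q_L(X_t-F(t))^2+R_Lu_t^2\big)\ud t+Q_{L,T}(X_T-F(T))^2\Big].
\end{gather*}
The leader minimizes one of
\[
J_I(u):=J_P(u)-\lambda\E[\I(X)],\qquad J_\Var(u):=J_P(u)+\lambda\E[1/\I(X)].
\]

Following~\cite{HRYZ}, set $h(t):=Q_Fe^{\int_0^tf}$, $k(t):=e^{-2\int_0^tf}$, $Y_t:=-\int_0^thX$, $Z_t:=\int_0^tkY$ and $\Psi:=(X,Y,Z)^\top$. We also put $O_t:=\int_0^tkY^2$. Since $g(t,X)^2=k(t)(Y_T-Y_t)^2$,
\begin{equation}\label{eq:markov}
\I(X)=\kappa\Big(Y_T^2\int_0^Tk-2Y_TZ_T+O_T\Big).
\end{equation}
Thus $J_I$ is a linear--quadratic (LQ) cost in $\Psi$. Its Riccati system, which is (3.15)--(3.16) in~\cite{HRYZ}, reads
\begin{equation}\label{eq:ric}
\begin{aligned}
&\dot L_t+L_t\mc A+\mc A^\top L_t-2N_LL_te_1e_1^\top L_t+\diag\{Q_L/2,-\lambda\kappa k,0\}=0,\\
&\dot M_t+\mc A^\top M_t-2N_LL_te_1e_1^\top M_t-Q_LFe_1=0,
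\end{aligned}
\end{equation}
where
\[
\mc A=\begin{bmatrix}A_L&0&0\\-h&0&0\\0&k&0\end{bmatrix},\qquad
L_T=\begin{bmatrix}Q_{L,T}/2&0&0\\0&-\lambda\kappa\int_0^Tk&\lambda\kappa\\0&\lambda\kappa&0\end{bmatrix},\qquad
M_T=-Q_{L,T}F(T)e_1.
\]
The vector $M_t$ is unrelated to the hidden parameter. The associated feedback is
\begin{equation}\label{eq:fb}
\hat u(t,\psi):=-\frac{B_L}{R_L}e_1^\top(2L_t\psi+M_t).
\end{equation}

\subsection{Fisher Information Maximization}\label{sec:FI}
For $\lambda>0$ and $\nu=\sqrt{\gamma\lambda}$, define
\[
P:=\begin{bmatrix}\rho_L^2&-\nu\\-\nu&\rho_F^2\end{bmatrix},\qquad
\sR:=\diag\{r_L,r_F\},\qquad
\Phi(\tau):=\cosh(\tau\sqrt P)+\frac{\sinh(\tau\sqrt P)}{\sqrt P}\,\sR.
\]
Even functions of $\sqrt P$ are read as functions of $P$, so they are real also when $P$ is indefinite. The eigenvalues of $P$ are
\[
\zeta_\pm=\tfrac12(\rho_L^2+\rho_F^2)\pm\sqrt{\tfrac14(\rho_L^2-\rho_F^2)^2+\gamma\lambda}.
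\]
In an orthonormal eigenbasis of $P$, the diagonal entries of $\sR$ are
\[
r_\pm=\frac{r_L+r_F}2\pm\frac{(r_L-r_F)(\rho_L^2-\rho_F^2)}{2(\zeta_+-\zeta_-)}.
\]
Write $C_\pm:=\cosh(\tau\sqrt{\zeta_\pm})$ and $S_\pm:=\sinh(\tau\sqrt{\zeta_\pm})/\sqrt{\zeta_\pm}$. Computing in that basis gives
\begin{equation}\label{eq:Delta}
\Delta(\tau):=\det\Phi(\tau)=C_+C_-+r_+S_+C_-+r_-C_+S_-+r_Lr_FS_+S_-.
\end{equation}
Let $T_*(\lambda)\in(0,\infty]$ be the first positive zero of $\Delta$, with $T_*(\lambda)=\infty$ if there is none. It does not depend on $x_0$, $F$ or $\sigma_L$. Our main result follows. The results of this subsection are proved in Appendix~\ref{app:A}.

\begin{theorem}\label{thm:main}
Let $B_LB_F\ne0$ and $T,\lambda>0$. For every $x_0$ and $F$, the following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item the system~\eqref{eq:ric} has a solution on $[0,T]$;
\item $T<T_*(\lambda)$;
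\item $\zeta_->-\pi^2/T^2$ and $\sqrt P\coth(T\sqrt P)+\sR>0$;
\item $\inf_{\mc U}J_I>-\infty$.
\end{enumerate}
If they hold, the solution is unique and~\eqref{eq:fb} is the unique minimizer of $J_I$ over $\mc U$. If they fail, $J_I$ is already unbounded below on feedbacks that are affine in $\Psi$ with bounded coefficients.
\end{theorem}

We next identify the intensities for which no horizon restriction is needed. Put $z_0:=\sqrt{\rho_L^2+\rho_F^2}$ and consider the cubic
\[
\chi(z):=(z+r_L+r_F)(z^2-z_0^2)+2r_Lr_Fz+2(r_F\rho_L^2+r_L\rho_F^2).
\]
Let $z_*$ be its largest zero in $[z_0,\rho_L+\rho_F]$, with $z_*:=z_0$ if there is none.

\begin{theorem}\label{thm:global}
Let $B_LB_F\neq0$ and $\lambda>0$. The system~\eqref{eq:ric} is solvable on $[0,T]$ for every $T>0$ if and only if
\[
\lambda\le\lambda_\infty:=\frac1\gamma\Big(\rho_L^2\rho_F^2-\frac{(z_*^2-z_0^2)^2}4\Big).
\]
One has $\lambda_\infty>0$, and $\lambda_\infty=\rho_L^2\rho_F^2/\gamma$ if $r_L,r_F\ge0$. Moreover, $T_*(\lambda)\sim\frac\pi2(\gamma\lambda)^{-1/4}$ as $\lambda\to\infty$.
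\end{theorem}

\begin{remark}[Comparison with the earlier bound]\label{rem:old}
The condition in \cite[Theorem~3.4]{HRYZ} is $T<(\beta q)^{-1/2}\arctan(\sqrt{q/\beta}/y_0)$, with constants $q>0$, $\beta\ge2N_L+|A_L|$ and $y_0\ge\kappa\lambda$. Since $\arctan x\le x$, it forces
\begin{equation}\label{eq:old}
T<\frac1{(2N_L+|A_L|)\kappa\lambda}.
\end{equation}
It therefore covers a bounded set of horizons for each $\lambda>0$. For large $\lambda$, it falls short of $T_*(\lambda)$ by a factor of order at least $\lambda^{3/4}$.
\end{remark}

\begin{remark}[Terminal effect]
The inequality $\gamma\lambda\le\rho_L^2\rho_F^2$ says that $P\ge0$. It is not always sufficient. If $\rho_L=\rho_F=\rho$ and $r_L=r_F=r<0$, then~\eqref{eq:allT} below gives $\gamma\lambda_\infty=(\rho^2-r^2)^2<\rho^4$.
\end{remark}

The optimal control can be written without solving any differential equation. For $T<T_*(\lambda)$, let $s(t):=\sinh(\rho_Ft)/\rho_F$ and
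\begin{gather*}
\Pi(t):=\Phi'(T-t)\Phi(T-t)^{-1},\qquad d(t):=\dot s(t)+s(t)\Pi_{22}(t),\\
m(t):=-N_L\,\Phi(T-t)^{-\top}\Big(Q_{L,T}F(T)e_1+Q_L\int_t^TF(r)\Phi(T-r)^\top e_1\ud r\Big).
\end{gather*}

\begin{proposition}\label{prop:closed}
Let $T<T_*(\lambda)$ and $U_t:=\int_0^ts(r)X_r\ud r$. Then $d>0$ on $[0,T]$, and the optimal control is
\begin{equation}\label{eq:closed}
\hat u_t=-\frac1{B_L}\Big[(A_L+\Pi_{11})X_t+m_1+\frac{\Pi_{12}}d\big(\nu U_t-s\,\Pi_{12}X_t-s\,m_2\big)\Big],
\end{equation}
with all coefficients evaluated at $t$. If $J^{\rm det}$ denotes the optimal cost when $\sigma_L=0$, then
\begin{equation}\label{eq:value}
\min_{\mc U}J_I=J^{\rm det}+\frac\theta2\Big(A_LT+\log\frac{\Delta(T)}{\dot s(T)+r_Fs(T)}\Big).
\end{equation}
\end{proposition}

\subsection{Variance Minimization}\label{sec:var}
The variance objective has no threshold. Its solution is built from FI problems with \emph{negative} intensity.

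For any real $\lambda$ such that~\eqref{eq:ric} is solvable, let $V^\lambda(t,\psi)$, $\psi=(x,y,z)$, be the value function of the LQ problem. It is a quadratic polynomial in $\psi$ with nonconstant part $\psi^\top L_t\psi+M_t^\top\psi$. The case $\lambda=0$ is pure tracking. We write $u^0(t,x)$ for its affine feedback, $J_0:=\min J_P$ for its cost, and $\E^0$ for expectation under $u^0$. Set
\[
\mc W^\lambda(t,\psi,o):=V^\lambda(t,\psi)-V^0(t,\psi)-\lambda\kappa o.
\]
With $\mathsf J_1$ the Bessel function of the first kind of order one, define for $\lambda>0$
\begin{equation}\label{eq:H}
H(t,\psi,o):=1-\frac{\sqrt\lambda}\theta\int_0^\infty
\mathsf J_1\Big(\frac{2\sqrt{\lambda r}}\theta\Big)\,e^{-\mc W^{-r}(t,\psi,o)/\theta}\,\frac{\ud r}{\sqrt r}.
\end{equation}

\begin{theorem}\label{thm:var}
Let $B_LB_F\ne0$, and let $T,\lambda>0$ be arbitrary.
\begin{enumerate}[label=\textup{(\roman*)}]
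\item $V^{-r}$ exists for every $r\ge0$. If $t<T$, $x\in\R$, and $(y,z,o)$ are the values of $(Y_t,Z_t,O_t)$ along some continuous path, then~\eqref{eq:H} converges absolutely, and $H$ is positive and smooth in $x$.
\item The feedback
\begin{equation}\label{eq:varfb}
u_t=u^0(t,X_t)+\frac{\sigma_L^2}{B_L}\,\partial_x\log H(t,\Psi_t,O_t),\qquad t<T,
\end{equation}
yields a pathwise unique strong solution on $[0,T]$. It is the unique minimizer of $J_\Var$ over $\mc U$, and
\[
\min_{\mc U}J_\Var=J_0-\theta\log\E^0\big[e^{-\lambda/(\theta\I(X))}\big]=J_0-\theta\log H(0,\Psi_0,0).
\]
\item The infimum over path-dependent feedbacks of linear growth has the same value.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:B}. We do not assert that~\eqref{eq:varfb} itself has linear growth.

\subsection{Efficiency of the Two Designs}\label{sec:compare}
In~\cite{HRYZ}, the FI objective serves as a tractable substitute for the variance, through Jensen's inequality. To measure the loss, fix $T$ and define
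\[
b(u):=J_P(u)-J_0,\qquad \mc V(u):=\E[1/\I(X)].
\]
Under $u^0$, the function $-\sqrt\kappa\,g(\cdot,X)$ is a Gaussian element of $L^2$. The top eigenvalue $c_1$ of its covariance is simple (see Appendix~\ref{app:B}). Let $\mu_1$ be the component of its mean along the corresponding positive unit eigenfunction. It is a linear functional of $(x_0,F)$.

\begin{theorem}\label{thm:compare}
Let $B_LB_F\ne0$ and $\lambda_*:=\theta/(2c_1)$. For $\lambda>0$, one has $T<T_*(\lambda)$ if and only if $\lambda<\lambda_*$. Moreover:
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every $u\in\mc U$ satisfies $\mc V(u)\ge\big(\sqrt{\E^0\I(X)}+\sqrt{b(u)/\lambda_*}\big)^{-2}$.
\item Along the minimizers of $J_\Var$ as $\lambda\to\infty$, one has $b\to\infty$ and $b\,\mc V\to\lambda_*$.
\item Along the minimizers of $J_I$ as $\lambda\uparrow\lambda_*$, one has $b\to\infty$. If $\mu_1\ne0$, then $b\,\mc V\to\lambda_*$. If $\mu_1=0$, then $\sqrt b\,\mc V$ eventually lies between two positive constants.
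\end{enumerate}
When $F\equiv0$, one has $\mu_1=0$ if and only if $x_0=0$.
\end{theorem}
The proof is in Appendix~\ref{app:B}. Thus the threshold $\lambda_*$ is also the asymptotic price of a unit of precision. A leader that starts at the origin and tracks the origin loses an unbounded factor in variance by using the FI design.

\subsection{Extension to Vector-Valued States}\label{sec:vector}
Now let $X\in\R^{n_L}$ and $X^F\in\R^{n_F}$, with constant matrix coefficients satisfying $Q_L,Q_{L,T},Q_F\ge0$ and $R_L,R_F>0$. Assume that $\sigma_F$ is invertible, and put $N_j:=B_jR_j^{-1}B_j^\top$. The follower tracks $\sum_{i=1}^KM_iE_ix$, where the matrices $E_i$ are known and $M_1,\dots,M_K$ are hidden.

Let $\Sigma(\tau)$, $\tau\ge0$, solve the standard Riccati equation
\[
\Sigma'=A_F^\top\Sigma+\Sigma A_F-\Sigma N_F\Sigma+Q_F,\qquad\Sigma(0)=0,
\]
and set $\bar f:=A_F-N_F\Sigma$. The usual LQ tracking formula gives the follower's drift as $\bar f(T-t)X^F_t-N_F\sum_iM_ig_i(t)$, where
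\[
\dot g_i=-\bar f(T-t)^\top g_i+Q_FE_ix_t,\qquad g_i(T)=0.
\]
We define $J_I$ with $\I(x):=\sum_i\|\sigma_F^{-1}N_Fg_i\|^2$, so that the leader is rewarded by the trace of the FI matrix. Let $\mathbf E$ be the vertical stack of the matrices $Q_FE_i$, and put
\begin{gather*}
\mathbf A(\tau):=\diag\{A_L,I_K\otimes\bar f(\tau)\},\qquad
\mathbf N:=\diag\{N_L,I_K\otimes N_F(\sigma_F\sigma_F^\top)^{-1}N_F\},\\
\mathbf Q:=\begin{bmatrix}Q_L&-\sqrt{2\lambda}\,\mathbf E^\top\\-\sqrt{2\lambda}\,\mathbf E&0\end{bmatrix}.
\end{gather*}
Consider the following linear system, which does not involve $T$:
\begin{equation}\label{eq:vec}
\boldsymbol\Phi'=-\mathbf A\boldsymbol\Phi+\mathbf N\boldsymbol\Lambda,\qquad
\boldsymbol\Lambda'=\mathbf Q\boldsymbol\Phi+\mathbf A^\top\boldsymbol\Lambda,\qquad
\boldsymbol\Phi(0)=I,\quad\boldsymbol\Lambda(0)=\diag\{Q_{L,T},0\}.
\end{equation}

\begin{theorem}\label{thm:vector}
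Let $\lambda>0$, and let $T_*\in(0,\infty]$ be the first zero of $\det\boldsymbol\Phi$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $T<T_*$, then $J_I$ has a unique minimizer over $\mc U$. It is an affine feedback in a finite-dimensional augmented state.
\item If $T\ge T_*$ and $\operatorname{range}B_L\subseteq\operatorname{range}\sigma_L$, then $\inf_{\mc U}J_I=-\infty$.
\item If $N_F(\sigma_F\sigma_F^\top)^{-1}N_F=cN_F$ for some $c>0$, then $\boldsymbol\Phi$ is unchanged when $\mathbf A$ and $\mathbf Q$ are replaced by the constant matrices $\diag\{A_L,I_K\otimes A_F\}$ and $\mathbf Q+\diag\{0,I_K\otimes Q_F/c\}$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:C}. In case (iii), $\boldsymbol\Phi$ is obtained from one matrix exponential.

\section{Numerical Illustration}\label{sec:numerics}
\noindent\textbf{Model Parameters.}
We use the baseline of~\cite{HRYZ}: $A_j=-1$, $\sigma_j=0.1$, and all gains and cost weights equal to one. Then $\gamma=200$, $\rho_L^2=\rho_F^2=2$, $r_L=2$ and $r_F=1$. Theorem~\ref{thm:global} gives $\lambda_\infty=1/50$.

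\smallskip
\noindent\textbf{Thresholds.}
For $\lambda>1/50$, put $\omega_\pm:=(\sqrt{200\lambda}\pm2)^{1/2}$. By~\eqref{eq:Delta}, $T_*(\lambda)$ is the first positive root of
\[
\omega_-\cot(\omega_-T)=-\frac{3\omega_+\coth(\omega_+T)+4}{2\omega_+\coth(\omega_+T)+3}.
\]
Table~\ref{tab} lists rounded roots. For $T=0.5$, the same equation gives $\lambda_*\approx1.43$. This exceeds the FI intensities $0.5$, $0.65$, $0.93$ and $1.13$ used at that horizon in~\cite{HRYZ}, none of which satisfies~\eqref{eq:old}. No proof relies on these numerical values.

\begin{table}[htbp]
\centering
\caption{Previously certified and maximal horizons.}\label{tab}
\begin{tabular}{lcccc}
\toprule
$\lambda$&$0.02$&$0.1$&$0.5$&$1$\\
\midrule
Upper bound~\eqref{eq:old} on the certified horizon&$1/6$&$1/30$&$1/150$&$1/300$\\
Maximal horizon $T_*(\lambda)$&$\infty$&$1.47$&$0.72$&$0.56$\\
\bottomrule
\end{tabular}
\end{table}

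\section{Conclusions and Future Work}\label{sec:conclusion}
For the scalar game with nonzero gains, we determined exactly when FI maximization is well-posed and solved it in closed form. We also solved variance minimization on every horizon and identified when the two designs are asymptotically equally efficient.

For vector states, we obtained the maximal horizon for the trace criterion only. An explicit all-horizon threshold, and a solution of the variance problem, remain open there. It would also be useful to find sharp horizons for the coupled Riccati systems of~\cite{RYH}, which our results do not cover.

\appendix
\section{Proofs of Propositions~\ref{prop:dual},~\ref{prop:closed} and Theorems~\ref{thm:main},~\ref{thm:global}}\label{app:A}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
The equation for $a$ gives $\dot f+f^2=\rho_F^2$ and $f(T)=-r_F$. Integrating by parts, we obtain for $y\in\mc H$
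\[
\|\dot y-fy\|^2=\int_0^T\big(\dot y^2+(f^2+\dot f)y^2\big)\ud t-f(T)y_T^2=\mc E_F(y).
\]
The map $y\mapsto\dot y-fy$ is a bijection from $\mc H$ to $L^2$, so $\mc E_F$ is positive. Next, $g=g(\cdot,x)$ satisfies $\dot g+fg=Q_Fx$ and $g(T)=0$. Hence $\langle g,\dot y-fy\rangle=-Q_F\langle x,y\rangle$, and
\[
\mc E_F(y)-2\nu\langle x,y\rangle=\Big\|\dot y-fy+\frac\nu{Q_F}g\Big\|^2-\frac{\nu^2}{Q_F^2}\|g\|^2.
\]
The first term vanishes for exactly one $y$, and $\nu^2/Q_F^2=2N_L\lambda\kappa$.
\end{proof}

We next record the LQ facts that we need. Consider, in any dimension,
\begin{gather*}
\ud\Psi_t=(\mc A(t)\Psi_t+\mc Bu_t)\ud t+\mc C\ud W_t,\\
J(u)=\E\Big[\int_0^T\big(\Psi^\top\mc Q\Psi+\ell^\top\Psi+\tfrac12u^\top Ru\big)\ud t+\Psi_T^\top L_T\Psi_T+M_T^\top\Psi_T\Big].
\end{gather*}
Here $\Psi_0$ is deterministic, $\mc A,\mc Q,\ell$ are continuous, $\mc Q$ and $L_T$ are symmetric, and $R>0$. Put $\mc N:=2\mc BR^{-1}\mc B^\top$. The Riccati system and the Hamiltonian system are
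\begin{gather}
\dot L+L\mc A+\mc A^\top L-L\mc NL+\mc Q=0,\qquad \dot M+\mc A^\top M-L\mc NM+\ell=0,\label{eq:genric}\\
\dot\Xi=\mc A\Xi-\mc N\Lambda,\qquad\dot\Lambda=-\mc Q\Xi-\mc A^\top\Lambda,\qquad\Xi_T=I,\quad\Lambda_T=L_T.\label{eq:ham}
\end{gather}
For deterministic $u\in L^2$, the \emph{homogeneous cost} $J^h(u)$ is $J(u)$ with $\Psi_0,\mc C,\ell,M_T$ set to zero.

\begin{lemma}\label{lem:LQ}
\begin{enumerate}[label=\textup{(\alph*)}]
\item The following are equivalent: \eqref{eq:genric} is solvable on $[0,T]$; $\det\Xi$ has no zero in $[0,T]$; $J^h$ is positive.
\item Suppose~\eqref{eq:genric} is solvable on $[t,T]$, and let $\hat u:=-R^{-1}\mc B^\top(2L\Psi+M)$. The expected cost of $u\in\mc U$ on $[t,T]$ equals
\begin{equation}\label{eq:square}
\E\,V^{\rm det}(t,\Psi_t)+\int_t^T\tr(\mc C\mc C^\top L)\ud r+\frac12\E\int_t^T(u-\hat u)^\top R(u-\hat u)\ud r,
\end{equation}
where $V^{\rm det}$ is the value function for $\mc C=0$. In particular, the feedback $\hat u$ is the unique minimizer.
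\item If the conditions in \textup{(a)} fail and $\mc N\le c\,\mc C\mc C^\top$ for some $c>0$, then $J$ is unbounded below on affine feedbacks with bounded coefficients.
\end{enumerate}
\end{lemma}

\begin{proof}
(b) Apply It\^o's formula to $\Psi^\top L\Psi+M^\top\Psi$ and complete the square. This gives~\eqref{eq:square} with $V^{\rm det}(t,\psi)=\psi^\top L_t\psi+M_t^\top\psi-\frac14\int_t^TM^\top\mc NM$. The stochastic integral has mean zero because $\E\sup_t|\Psi_t|^2<\infty$. Taking $\mc C=0$ identifies $V^{\rm det}$ as the noise-free value. The equation $u=\hat u$ is a linear SDE with a unique solution.

(a) The equation for $M$ is linear, so only $L$ matters. If $\Xi$ is invertible on $[t,T]$, then $L=\Lambda\Xi^{-1}$ solves the Riccati equation there. It is unique, hence symmetric. Conversely, if $L$ exists, the invertible solution of $\dot\Xi=(\mc A-\mc NL)\Xi$, $\Xi_T=I$, solves~\eqref{eq:ham} with $\Lambda=L\Xi$.

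If $L$ exists on $[0,T]$, then (b) shows that $u=0$ is the unique minimizer of $J^h$, so $J^h$ is positive. Suppose instead that $\Xi_{t_0}\xi=0$ with $\xi\ne0$. Take $u=0$ before $t_0$ and $u=-2R^{-1}\mc B^\top\Lambda\xi$ afterwards. The homogeneous state is zero before $t_0$ and $\Xi\xi$ afterwards. It ends at $\xi$, so $u\neq0$. By~\eqref{eq:ham},
\[
\frac{\mathrm d}{\mathrm dt}\big[(\Xi\xi)^\top\Lambda\xi\big]=-(\Xi\xi)^\top\mc Q\,\Xi\xi-\tfrac12u^\top Ru\qquad\text{on }[t_0,T].
\]
Integration gives $J^h(u)=0$, so $J^h$ is not positive.

(c) Let $t_0\in[0,T)$ be the largest zero of $\det\Xi$. Then $L$ exists on $(t_0,T]$. Comparison with the zero control gives $V^{\rm det}(t,\psi)\le C(1+|\psi|^2)$ and, in the homogeneous problem, $L_t\le CI$. Here $C$ does not depend on $t\in(t_0,T]$. By Liouville's formula,
\[
\int_t^T\tr(\mc NL)\ud r=\log\det\Xi_t+\int_t^T\tr\mc A\ud r\longrightarrow-\infty\qquad\text{as }t\downarrow t_0.
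\]
Since $\tr[(c\,\mc C\mc C^\top-\mc N)(CI-L)]\ge0$, also $\int_t^T\tr(\mc C\mc C^\top L)\to-\infty$. Now use the zero control before $t$ and $\hat u$ afterwards. By~\eqref{eq:square}, its cost is at most $C'+\int_t^T\tr(\mc C\mc C^\top L)$, with $C'$ independent of $t$. Let $t\downarrow t_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:markov}, Lemma~\ref{lem:LQ} applies to $J_I$, up to an additive constant, with $\mc B=B_Le_1$ and $\mc C=\sigma_Le_1$. It gives (i)$\Leftrightarrow$(iv) and the last two assertions. It also shows that (i) is equivalent to positivity of $J_I^h$.

The homogeneous state $x$ solves $\dot x-A_Lx=B_Lu$, and $u\mapsto x$ is a bijection from $L^2$ to $\mc H$. Expanding $(\dot x-A_Lx)^2$ and using~\eqref{eq:dual}, we find
\[
2N_LJ_I^h(u)=\mc E_L(x)-2N_L\lambda\I(x)=\min_{y\in\mc H}\mc E(x,y),
\]
where, for $v=(x,y)^\top\in\mc H^2$,
\[
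\mc E(v):=\int_0^T\big(|\dot v|^2+v^\top Pv\big)\ud t+v_T^\top\sR v_T.
\]
The minimum is attained, and $\mc E(0,y)=\mc E_F(y)$ is positive. Hence $J^h_I$ is positive if and only if $\mc E$ is.

The form $\mc E$ is itself a homogeneous cost, with $\mc A=0$, $\mc B=I$, $R=2I$, $\mc Q=P$ and terminal matrix $\sR$. For these data,~\eqref{eq:ham} has the solution $\Xi_t=\Phi(T-t)$, $\Lambda_t=\Phi'(T-t)$. Lemma~\ref{lem:LQ}(a) gives (i)$\Leftrightarrow$(ii).

By diagonalizing $P$ and applying Wirtinger's inequality, we see that $\mc E$ is positive on $\{v_T=0\}$ exactly when $\zeta_->-\pi^2/T^2$. In that case $S(t):=\sinh(t\sqrt P)/\sqrt P$ is invertible at $t=T$. Every $v$ then splits uniquely as $v_t=S(t)S(T)^{-1}v_T+v_t^\circ$ with $v_T^\circ=0$. Since $\ddot S=PS$, integration by parts gives
\[
\mc E(v)=\mc E(v^\circ)+v_T^\top\big(\sqrt P\coth(T\sqrt P)+\sR\big)v_T.
\]
Thus $\mc E$ is positive if and only if (iii) holds.
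\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
For $\zeta\ge0$, the function $T\mapsto\sqrt\zeta\coth(T\sqrt\zeta)$, equal to $1/T$ when $\zeta=0$, decreases strictly to $\sqrt\zeta$. So Theorem~\ref{thm:main}(iii) holds for every $T$ if and only if
\begin{equation}\label{eq:allT}
P\ge0\qquad\text{and}\qquad\sqrt P+\sR\ge0.
\end{equation}
The first condition is $\nu\le\rho_L\rho_F$. On $[0,\rho_L\rho_F]$, the least eigenvalue of $\sqrt P+\sR$ is continuous in $\nu$. It is also concave, because the square root is operator concave \cite[Chapter~V]{Bhatia}. At $\nu=0$ it equals $\min_j(\rho_j+r_j)>0$. Hence~\eqref{eq:allT} holds exactly for $\nu\le\nu_\infty$, where $\nu_\infty>0$ is the first zero of $\det(\sqrt P+\sR)$ in this interval, or $\rho_L\rho_F$ if there is none.

Put $\delta:=\sqrt{\rho_L^2\rho_F^2-\nu^2}$ and $z:=\tr\sqrt P=\sqrt{z_0^2+2\delta}$. As $\nu$ increases, $z$ decreases from $\rho_L+\rho_F$ to $z_0$. By the Cayley--Hamilton theorem, $\sqrt P=(P+\delta I)/z$. Therefore
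\[
\det(\sqrt P+\sR)=\delta+\frac{r_F(\rho_L^2+\delta)+r_L(\rho_F^2+\delta)}z+r_Lr_F=\frac{\chi(z)}{2z}.
\]
So $\nu_\infty$ corresponds to $z=z_*$, which gives the formula for $\lambda_\infty$. If $\sR\ge0$, the second condition in~\eqref{eq:allT} is automatic.

Finally, let $\nu\to\infty$. Then $\zeta_\pm/\nu\to\pm1$ and $r_\pm$ stay bounded. By~\eqref{eq:Delta}, $\Delta(\tau/\sqrt\nu)\to\cosh\tau\cos\tau$ locally uniformly. The limit is positive on $[0,\pi/2)$ and changes sign at $\pi/2$. Hence $\sqrt\nu\,T_*\to\pi/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:closed}]
The matrix $\Pi$ is the symmetric Riccati solution for $\mc E$. Differentiation gives
\[
\dot\Pi=\Pi^2-P,\quad\Pi(T)=\sR,\qquad\dot m=\Pi m+N_LQ_LFe_1,\quad m(T)=-N_LQ_{L,T}F(T)e_1.
\]
Since $\ddot s=\rho_F^2s$, it follows that
\begin{equation}\label{eq:d}
\dot d=\Pi_{22}d+s\,\Pi_{12}^2,\qquad d(0)=1.
\end{equation}
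Hence $d>0$.

Fix $t\in(0,T)$ and a continuous path $x$ on $[0,t]$. By Lemma~\ref{lem:LQ}(b), $\hat u(t,\Psi_t)$ is the initial value of the unique optimal control for continuing this path without noise. Multiply the continuation cost by $2N_L$ and apply~\eqref{eq:dual}. Up to a constant determined by the past, the result is the minimum over $y\in\mc H$ of
\begin{multline*}
\int_0^t(\dot y^2+\rho_F^2y^2-2\nu xy)\ud r\\
+\int_t^T\big(|\dot v|^2+v^\top Pv-2N_LQ_LFx\big)\ud r+v_T^\top\sR v_T-2N_LQ_{L,T}F(T)x_T,
\end{multline*}
where $v=(x,y)^\top$. We minimize jointly over $y$ and the continuation of $x$, first fixing $\eta:=y_t$.

On $[0,t]$, write $y=\eta s/s(t)+y^\circ$, where $y^\circ$ vanishes at both ends. The minimum of the first line is $(\dot s(t)\eta^2-2\nu U_t\eta)/s(t)$ plus a term independent of $\eta$. By Lemma~\ref{lem:LQ}(b), the minimum of the second line is $v_t^\top\Pi v_t+2m^\top v_t$ plus a constant, and it is attained when $\dot v=-\Pi v-m$. The sum is quadratic in $\eta$ with leading coefficient $d/s>0$. Its minimizer is
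\[
\eta=(\nu U_t-s\,\Pi_{12}x_t-s\,m_2)/d.
\]
The optimal continuation thus has right derivative $A_Lx_t+B_L\hat u=-\Pi_{11}x_t-\Pi_{12}\eta-m_1$. This is~\eqref{eq:closed}, and the endpoints follow by continuity.

The value $x_t$ can be varied while $Y_t,Z_t,U_t$ stay fixed. Comparing its coefficients in~\eqref{eq:fb} and~\eqref{eq:closed}, and using~\eqref{eq:d}, gives
\[
2N_L(L_t)_{11}=A_L+\Pi_{11}-s\,\Pi_{12}^2/d=A_L+\tr\Pi-\dot d/d.
\]
Moreover, $\int_0^T\tr\Pi=\log\Delta(T)$ and $d(T)=\dot s(T)+r_Fs(T)$. Substitution into~\eqref{eq:square} proves~\eqref{eq:value}.
\end{proof}

\section{Proofs of Theorems~\ref{thm:var} and~\ref{thm:compare}}\label{app:B}
Both proofs use a change of control and one consequence of the Hamilton--Jacobi--Bellman (HJB) equation.

\smallskip
\noindent\textbf{Change of Control.}
For $u\in\mc U$, let $\alpha_t:=B_L(u_t-u^0(t,X_t))/\sigma_L$. Then
\[
\ud X_t=(f_L(t)X_t+f_0(t))\ud t+\sigma_L(\ud W_t+\alpha_t\ud t),
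\]
with continuous deterministic $f_L,f_0$. So $u\mapsto\alpha$ is a bijection of $\mc U$, and~\eqref{eq:square} gives
\begin{equation}\label{eq:b}
b(u)=J_P(u)-J_0=\tfrac\theta2\E\|\alpha\|^2.
\end{equation}
Let $\bar x:=\E^0X$ and $Gx:=-\sqrt\kappa\,g(\cdot,x)$. Let $p_t\in L^2$ be the image under $G$ of $r\mapsto\sigma_Le^{\int_t^rf_L}\mathbf 1_{\{r\ge t\}}$. It is continuous in $t$. Define the $L^2$-valued process
\[
\Gamma_t:=G\bar x+\int_0^tp_r(\ud W_r+\alpha_r\ud r).
\]
By variation of constants, $\Gamma_t$ is the image under $G$ of the path $X_{[0,t]}$, continued without noise under $u^0$. In particular, it is a continuous affine function of $X_{[0,t]}$, and $\I(X)=\|\Gamma_T\|^2$.

The Hilbert--Schmidt operator $\mc T\beta:=\int_0^Tp_t\beta_t\ud t$ is a product of two injective Volterra operators with dense ranges. When $\alpha=0$, the covariance of $\Gamma_T$ is $\mc T\mc T^*$. It therefore has an orthonormal eigenbasis $(\phi_n)$ with summable eigenvalues $c_1\ge c_2\ge\dots>0$. Since $p_t(r)>0$ for $t,r<T$, its kernel is positive almost everywhere. By the Perron--Frobenius--Jentzsch theorem \cite[Theorem~XIII.43]{RS}, the top eigenvalue of such an operator is simple and has a positive eigenfunction. Thus $c_1>c_2$, and we take $\phi_1>0$.

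A random vector $\xi\in\R^3$ with density at most $C$ satisfies $\E|\xi|^{-2}\le1+4\pi C$. For $t<T$, the covariance of $\int_t^Tp\ud W$ has infinite rank. Projecting on three of its eigenvectors gives
\begin{equation}\label{eq:inv}
\E\Big\|z+\int_t^Tp\ud W\Big\|^{-2}<\infty,\qquad z\in L^2,\ t<T.
\end{equation}

\smallskip
\noindent\textbf{Logarithmic Transformation.}
Whenever $V^\lambda$ exists, it solves the HJB equation
\[
\partial_tV+(\mc A\psi)^\top\nabla V+\tfrac12\sigma_L^2\partial_{xx}V-\tfrac12N_L(\partial_xV)^2+\tfrac12Q_L(x-F)^2-\lambda\kappa ky^2=0.
\]
Subtract the equation for $V^0$ and apply It\^o's formula. Along $(t,\Psi_t,O_t)$, and for any control, we obtain
\begin{equation}\label{eq:log}
-\frac1\theta\ud\mc W^\lambda_t=\beta_t^\lambda(\ud W_t+\alpha_t\ud t)-\frac12(\beta_t^\lambda)^2\ud t,\qquad
\beta^\lambda:=-\frac{\sigma_L}\theta\partial_x\mc W^\lambda,\qquad\mc W_T^\lambda=-\lambda\I(X).
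\end{equation}
The optimal FI control corresponds to $\alpha=\beta^\lambda$.

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Set $w(z):=\exp(-\lambda/(\theta\|z\|^2))$, with $w(0):=0$, and
\[
\bar H(t,z):=\E\,w\Big(z+\int_t^Tp\ud W\Big),\qquad H_0:=\bar H(0,G\bar x).
\]
For $c>0$ and $n\ge1$, the $n$th derivative of $q\mapsto e^{-c/q}$ is $O((1+q)^{-n-1})$ on $[0,\infty)$. Hence $w$ has bounded Fr\'echet derivatives of every order, and so does $\bar H$ in $z$. It\^o's formula in Hilbert space \cite[Chapter~4]{DZ}, applied in reversed time, gives $\partial_t\bar H+\frac12D^2\bar H[p_t,p_t]=0$. Also, $0<\bar H\le1$ for $t<T$.

\emph{Step 1: the representation.}
For intensity $-r\le0$, the homogeneous cost is positive. So $V^{-r}$ exists by Lemma~\ref{lem:LQ}. Fix $t<T$ and a past path. Restart the state at time $t$ from any $x\in\R$, with $\alpha=0$. Along the resulting paths $\mc W^{-r}\ge0$, because adding $r\I\ge0$ to the remaining tracking cost cannot lower its minimum. By~\eqref{eq:log}, $e^{-\mc W^{-r}/\theta}$ is a bounded local martingale. Its value at $t$ is therefore $\E e^{-r\I/\theta}$.

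Termwise integration of the Bessel series gives, for $c,q>0$,
\[
e^{-c/q}=1-\int_0^\infty\sqrt{c/r}\;\mathsf J_1(2\sqrt{cr})\,e^{-rq}\ud r.
\]
The factor in front of $e^{-rq}$ has modulus at most $c$. Take $c=\lambda/\theta^2$ and $q=\I/\theta$. By~\eqref{eq:inv} and Fubini's theorem,~\eqref{eq:H} converges absolutely and equals $\E e^{-\lambda/(\theta\I)}$. Moving the restart point by $\sigma_L\eta$ moves $\Gamma_t$ by $\eta p_t$. Hence
\[
H(t,\Psi_t+\sigma_L\eta e_1,O_t)=\bar H(t,\Gamma_t+\eta p_t),\qquad\eta\in\R.
\]
This proves (i). It also shows that~\eqref{eq:varfb} means $\alpha_t=\alpha^*(t,\Gamma_t)$, where $\alpha^*:=D\bar H[p_t]/\bar H$.

\emph{Step 2: a lower bound.}
By~\eqref{eq:b}, $J_\Var=J_0+\theta\mc J(\alpha)$, where $\mc J(\alpha):=\E[\frac12\|\alpha\|^2-\log w(\Gamma_T)]$. For $\varepsilon\in(0,1]$, the function $\alpha^\varepsilon:=D\bar H[p_t]/(\bar H+\varepsilon)$ is bounded and Lipschitz in $z$. It\^o's formula gives
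\begin{equation}\label{eq:ito}
\ud\log(\bar H(t,\Gamma_t)+\varepsilon)=\alpha^\varepsilon(\ud W_t+\alpha_t\ud t)-\tfrac12(\alpha^\varepsilon)^2\ud t.
\end{equation}
Consequently,
\begin{equation}\label{eq:eps}
\E\big[\tfrac12\|\alpha\|^2-\log(w(\Gamma_T)+\varepsilon)\big]=-\log(H_0+\varepsilon)+\tfrac12\E\|\alpha-\alpha^\varepsilon(\cdot,\Gamma)\|^2.
\end{equation}
The left side is at most $\mc J(\alpha)$. Letting $\varepsilon\downarrow0$, Fatou's lemma yields
\begin{equation}\label{eq:lower}
\mc J(\alpha)\ge-\log H_0+\tfrac12\E\|\alpha-\alpha^*(\cdot,\Gamma)\|^2.
\end{equation}

\emph{Step 3: existence and uniqueness.}
For $n>1/H_0$, the feedback $D\bar H[p_t]/\max\{\bar H,1/n\}$ is bounded and Lipschitz in $z$. The corresponding equation for $\Gamma$ has a unique strong solution. Let $\tau_n$ be the first time in $[0,T]$ at which $\bar H(t,\Gamma_t)\le1/n$, with $\tau_n=\infty$ if there is none. These solutions are consistent, the times $\tau_n$ increase, and the feedback equals $\alpha^*$ before $\tau_n$. On $[0,\tau_n\wedge T]$,
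\[
\ud\log\bar H(t,\Gamma_t)=\alpha^*\ud W_t+\tfrac12(\alpha^*)^2\ud t.
\]
So the stopped process $1/\bar H$ is a bounded martingale, and $\mathbb P(\tau_n\le T)\le1/(nH_0)$. The equation with feedback $\alpha^*$ therefore has a strong solution on $[0,T]$. Any other solution agrees with it up to each $\tau_n$, hence everywhere. Moreover,
\[
\E\Big[\frac12\int_0^{\tau_n\wedge T}(\alpha^*)^2\ud t-\log\bar H(\tau_n\wedge T,\Gamma_{\tau_n\wedge T})\Big]=-\log H_0.
\]
Both terms in the bracket are nonnegative. Fatou's lemma shows that this control lies in $\mc U$ and has $\mc J\le-\log H_0$. By~\eqref{eq:lower} it is optimal, and every minimizer obeys the same feedback. This proves (ii).

\emph{Step 4: linear growth.}
The choice $\alpha_t=\alpha^\varepsilon(t,\Gamma_t)$ gives a Lipschitz path-dependent feedback $u$ of linear growth. By~\eqref{eq:ito} and Girsanov's theorem, the law of $\Gamma_T$ then has density $(w+\varepsilon)/(H_0+\varepsilon)$ relative to its law under $u^0$. By~\eqref{eq:eps},
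\[
\mc J(\alpha)+\log(H_0+\varepsilon)=\frac{\E^0[(w+\varepsilon)\log(1+\varepsilon/w)]}{H_0+\varepsilon}
\le\frac\varepsilon{H_0}\Big(1+\log2+\frac\lambda\theta\E^0[1/\I]\Big).
\]
Here we used $w\log(1+\varepsilon/w)\le\varepsilon$ and $1+\varepsilon/w\le2/w$. By~\eqref{eq:inv}, the bound tends to zero with $\varepsilon$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
In the homogeneous problem, the change of control gives $J_I^h=\frac\theta2\|\alpha\|^2-\lambda\|\mc T\alpha\|^2$. The operator $\mc T$ is compact with norm $\sqrt{c_1}$. So this form is positive exactly when $\lambda<\lambda_*$. Lemma~\ref{lem:LQ} and Theorem~\ref{thm:main} give the first assertion.

Put $\mu_n:=\langle G\bar x,\phi_n\rangle$. If $F\equiv0$, then $\bar x_t=x_0e^{\int_0^tf_L}$, and $\mu_1$ is a positive multiple of $x_0$. This gives the last assertion.

(i) Minkowski's inequality and~\eqref{eq:b} give
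\[
\sqrt{\E\I}\le\sqrt{\E^0\I}+\sqrt{c_1\E\|\alpha\|^2}=\sqrt{\E^0\I}+\sqrt{b/\lambda_*}.
\]
Now use $\mc V\ge1/\E\I$.

For the other parts, write $\xi_n:=\langle\Gamma_T,\phi_n\rangle$ and $\I=\xi_1^2+\Theta$, where $\Theta:=\sum_{n\ge2}\xi_n^2$. Suppose that $\xi_1$ is Gaussian with mean $\mu$ and variance $O(|\mu|)$, that it is independent of $\Theta$, and that $\E\Theta+\E[1/\Theta]\le C$. Then
\begin{equation}\label{eq:conc}
\mu^2\,\E[1/\I]\to1\qquad\text{as }|\mu|\to\infty.
\end{equation}
Indeed, Jensen's inequality gives the lower bound. For $\delta\in(0,1)$,
\[
\E[1/\I]\le(1-\delta)^{-2}\mu^{-2}+C\,\mathbb P(|\xi_1-\mu|>\delta|\mu|),
\]
and the probability is exponentially small in $|\mu|$.

(ii) Take the deterministic control $\alpha=\eta\,\mc T^*\phi_1/c_1$. It shifts $\xi_1$ by $\eta$, leaves $\Theta$ unchanged, and has $b=\lambda_*\eta^2$. Choose $\eta^2=\sqrt{\lambda/\lambda_*}$. By~\eqref{eq:conc}, the minimizer of $J_\Var$ satisfies
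\[
2\sqrt{\lambda b\mc V}\le b+\lambda\mc V\le(2+o(1))\sqrt{\lambda\lambda_*}.
\]
Thus $\limsup b\mc V\le\lambda_*$ and $\mc V\to0$. Part (i) then gives $b\to\infty$ and $\liminf b\mc V\ge\lambda_*$.

(iii) Under the optimal FI control, $\alpha=\beta^\lambda$ is a Gaussian process with bounded mean and variance. Novikov's condition thus holds on short subintervals, and Girsanov's theorem applies. By~\eqref{eq:log}, the law of $\Gamma_T$ has density proportional to $e^{\lambda\|z\|^2/\theta}$ relative to its law under $u^0$. Its relative entropy is $\frac12\E\|\alpha\|^2=b/\theta$.

Put $\varepsilon_n:=1-2\lambda c_n/\theta$. The $\xi_n$ are then independent Gaussians with means $\mu_n/\varepsilon_n$ and variances $c_n/\varepsilon_n$. Summing their relative entropies gives
\[
\frac{2b}\theta=\sum_{n\ge1}\Big[\frac1{\varepsilon_n}-1+\log\varepsilon_n+\frac{\mu_n^2}{c_n}\Big(\frac1{\varepsilon_n}-1\Big)^2\Big].
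\]
As $\lambda\uparrow\lambda_*$, we have $\varepsilon_1\downarrow0$. For $n\ge2$, we have $1-c_2/c_1\le\varepsilon_n\le1$ and $1/\varepsilon_n-1=O(c_n)$. The terms with $n\ge2$ therefore have a bounded sum, and $\E\Theta$ is bounded. So is $\E[1/\Theta]$, because $(\xi_2,\xi_3,\xi_4)$ has a uniformly bounded density.

If $\mu_1\ne0$, then $b\sim\lambda_*\mu_1^2/\varepsilon_1^2$, and~\eqref{eq:conc} gives $b\mc V\to\lambda_*$.

If $\mu_1=0$, then $b\sim\theta/(2\varepsilon_1)$. Bound the density of $\xi_1$ by its maximum and use $\int_\R(x^2+\Theta)^{-1}\ud x=\pi\Theta^{-1/2}$. This gives the upper bound in
\[
\frac{\mathbb P(|\xi_1|\le1)}{1+\E\Theta}\le\mc V\le\sqrt{\frac{\pi\varepsilon_1}{2c_1}}\;\E\,\Theta^{-1/2}.
\]
The lower bound follows from independence and Jensen's inequality. Both bounds have order $\sqrt{\varepsilon_1}$, which is the order of $b^{-1/2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:vector}}\label{app:C}
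\begin{proof}
Write $f(t):=\bar f(T-t)$, and let $\dot\Omega=\Omega f^\top$ with $\Omega_0=I$. Define
\[
Y^i_t:=-\int_0^t\Omega Q_FE_iX\ud r,\qquad
k:=\Omega^{-\top}N_F(\sigma_F\sigma_F^\top)^{-1}N_F\Omega^{-1},\qquad Z^i_t:=\int_0^tkY^i\ud r.
\]
Then $g_i(t)=\Omega_t^{-1}(Y_T^i-Y_t^i)$, so $\I=\sum_i\int_0^T(Y^i_T-Y^i_t)^\top k(Y^i_T-Y^i_t)\ud t$. Expanding as in~\eqref{eq:markov} shows that Lemma~\ref{lem:LQ} applies with state $(X,(Y^i,Z^i)_i)$. The range condition gives $N_L\le C\sigma_L\sigma_L^\top$ for some $C$, as required in part (c) of the lemma. For (i) and (ii), it thus suffices to show that $J_I^h$ is positive exactly when $T<T_*$.

For $\beta_i\in L^2(0,T;\R^{n_F})$, let $\dot y_i=fy_i+N_F\sigma_F^{-\top}\beta_i$ with $y_i(0)=0$. Integrating the derivative of $g_i^\top y_i$ gives $\langle y_i,Q_FE_ix\rangle=-\langle\sigma_F^{-1}N_Fg_i,\beta_i\rangle$. Hence
\[
-\lambda\|\sigma_F^{-1}N_Fg_i\|^2=\min_{\beta_i}\big\{\tfrac12\|\beta_i\|^2-\sqrt{2\lambda}\,\langle y_i,Q_FE_ix\rangle\big\}.
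\]
With $v:=(x,y_1,\dots,y_K)$, we obtain
\[
J_I^h(u)=\min_\beta\frac12\Big[\int_0^T\big(v^\top\mathbf Qv+u^\top R_Lu+|\beta|^2\big)\ud t+x_T^\top Q_{L,T}x_T\Big].
\]
The bracket equals $\|\beta\|^2$ when $u=0$. So $J_I^h$ is positive if and only if the joint form in $(u,\beta)$ is positive. The Hamiltonian system~\eqref{eq:ham} of that form has the solution $\Xi_t=\boldsymbol\Phi(T-t)$, $\Lambda_t=\frac12\boldsymbol\Lambda(T-t)$. Lemma~\ref{lem:LQ}(a) now gives the required equivalence.

For (iii), let $\mathbf A_0,\mathbf Q_0$ be the two constant matrices in the statement, and put $\boldsymbol\Sigma:=\diag\{0,I_K\otimes\Sigma/c\}$. Then $\boldsymbol\Sigma(0)=0$ and
\[
\mathbf A=\mathbf A_0-\mathbf N\boldsymbol\Sigma,\qquad
\boldsymbol\Sigma'=\mathbf A_0^\top\boldsymbol\Sigma+\boldsymbol\Sigma\mathbf A_0-\boldsymbol\Sigma\mathbf N\boldsymbol\Sigma+\mathbf Q_0-\mathbf Q.
\]
Substitution shows that $(\boldsymbol\Phi,\boldsymbol\Lambda+\boldsymbol\Sigma\boldsymbol\Phi)$ solves~\eqref{eq:vec} with $\mathbf A_0,\mathbf Q_0$ in place of $\mathbf A,\mathbf Q$.
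\end{proof}

\end{document}
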